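# The Critical Fast Learning Rate of Lookahead: Odd Inner Loops Go Beyond 2/L

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead takes $k$ fast gradient steps with learning rate $\eta$ and then moves its slow weights a fraction $\alpha$ toward the result. It is known for its tolerance of badly tuned $\eta$, yet existing guarantees for general convex $L$-smooth losses never go beyond $\eta=2/L$. We ask how large $\eta$ can be, and find that the answer depends on the parity of $k$. For even $k$ the critical value of $\eta L$ is $2$, and for odd $k\ge3$ it is $2+\Theta((1-\alpha)/k)$. For $k=3$ it is exactly $\min\{3,\,1+(2/\alpha-1)^{1/3}\}$. It is exactly $1+(2/\alpha-1)^{1/k}$ for $k=5$ with $\alpha\ge3/4$, and for every odd $k$ once $\alpha$ exceeds a universal constant below one. A small $\alpha$ cannot help indefinitely: spurious fixed points exist if and only if $\eta L\ge k/\lfloor k/2\rfloor$. Finally, Lookahead with minibatch SGD keeps its optimistic excess risk rate and its linear speedup beyond $2/L$, where the inner optimizer alone can diverge exponentially.

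## 1 Introduction

The learning rate of a gradient method is limited by the curvature of the loss. On convex $L$-smooth problems, gradient descent converges for $\eta<2/L$ and can diverge exponentially for $\eta>2/L$. The same threshold governs stability analysis, since a gradient step is guaranteed to be nonexpansive only up to $2/L$ [1].

The Lookahead optimizer [2] runs a base optimizer for $k$ steps and keeps only a fraction $\alpha$ of the resulting displacement. One of its main empirical attractions is robustness to the learning rate of the base optimizer. Its generalization was studied by Zhou et al. [3] and by Li and Lei [4], who removed the Lipschitz assumption and obtained optimistic bounds with a linear speedup in the batch size. In these bounds a small $\alpha$ improves stability. However, the admissible range of $\eta$, which is $\eta\le1/L$ in [4], does not depend on $\alpha$. This leaves a basic question: *can the slow step rescue a fast learning rate at which the base optimizer fails, and how far?*

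On the loss $\frac L2\|w\|^2$, one outer iteration multiplies $w$ by $1-\alpha+\alpha(1-\eta L)^k$. For odd $k$, this suggests that a small enough $\alpha$ can rescue any learning rate. We show that this is false for general convex losses, and that the slow step nevertheless gives a definite gain. Our contributions are as follows.

1. We determine exactly when Lookahead can have a fixed point that is not a minimizer. Equivalently, we find the smallest learning rate at which gradient descent on a smooth convex function can return to a nonoptimal starting point after $k$ steps. For odd $k$ it is $\frac{2k}{(k-1)L}$.
2. We determine the gain in the critical learning rate up to universal constants for all $k\ge2$ and $\alpha\in(0,1)$. We find its exact value for all even $k$, for $k=3$, and for every other odd $k$ on an interval of $\alpha$.
3. We extend the optimization and excess risk rates of [4] beyond $2/L$. For $\alpha$ close to one, the extension reaches the exact critical rate for every odd $k$ and every batch size $b\ge2$.

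Section 2 reviews related work and Section 3 introduces the setting. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

## 2 Related Work

**Lookahead and outer learning rates.** The noisy quadratic analysis in [2] assumes $\eta<2/L$, and the convex stability bounds in [3, 4] rest on nonexpansiveness. Khaled et al. [5] analyze local SGD with an outer learning rate under $\eta\le1/(4L)$. They argue that the outer rate can compensate for an inner rate that is too small, but not for one that is too large. Their argument concerns inner loops with an eigenvalue above one, which on convex quadratics requires even $k$. Agarwala [6] derives the dynamics of Lookahead on high-dimensional least squares, and Liu [7] gives sharp bounds for $\alpha\ge1$ and $\eta<2/L$. Arbitrary inner rates are known to work for local gradient descent on separable logistic regression [8], by arguments specific to that loss. We know of no guarantee for general smooth convex losses with $k\ge2$ and a constant $\eta>2/L$. One difficulty is that the displacement of an inner loop need not be a gradient field [9].

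**Cycles of first-order methods.** Goujaud, Dieuleveut and Taylor [10, 11] find cycles through the interpolation inequalities of [12]. We borrow from their work the use of cyclically symmetric configurations and of the squared distance to a polytope. Cycles of gradient descent on logistic regression are studied in [13]. The threshold in Theorem 1 appears to be new.

**Generalization without stability.** Koren et al. [14] bound the population risk of SGD with replacement by exploiting examples that have not yet been drawn. We use a smooth version of their idea, together with the self-bounding property [15].

## 3 Notations and Preliminaries

Let $S=\{z_1,\dots,z_n\}$ be an i.i.d. sample. For every $z$, the loss $w\mapsto f(w;z)$ is nonnegative, convex and $L$-smooth on a Euclidean space of arbitrary dimension. The empirical and population risks are
$$F_S(w)=\frac1n\sum_{i=1}^nf(w;z_i),\qquad F(w)=\mathbb E_z[f(w;z)].$$
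As in [4], we assume that they have minimizers $w_S$ and $w^*$. For a fixed initial point $w_0$ we write $D^2=\mathbb E\|w_0-w_S\|^2+\|w_0-w^*\|^2$. The notation $\lesssim$ hides universal constants unless stated otherwise.

We use a standard inequality [16, Theorem 2.1.5]: every convex $L$-smooth function $H$ satisfies
$$H(x)\ge H(y)+\langle\nabla H(y),x-y\rangle+\tfrac1{2L}\|\nabla H(x)-\nabla H(y)\|^2.\tag{3.1}$$
It implies cocoercivity, $\|\nabla H(x)-\nabla H(y)\|^2\le L\langle\nabla H(x)-\nabla H(y),x-y\rangle$. A nonnegative $L$-smooth $H$ also has the self-bounding property $\|\nabla H\|^2\le2LH$ [15].

### 3.1 Lookahead Optimizer

Fix $k\ge2$ and $\alpha\in(0,1)$. In outer iteration $t$, Lookahead sets $v_{0,t}=w_{t-1}$ and computes
$$v_{j+1,t}=v_{j,t}-\frac\eta b\sum_{z\in\mathcal B_{j,t}}\nabla f(v_{j,t};z)\quad(0\le j<k),\qquad w_t=(1-\alpha)w_{t-1}+\alpha v_{k,t}.$$
Each minibatch $\mathcal B_{j,t}$ consists of $b$ independent uniform draws from $S$. Following [4], we put $R=kT$ and $\bar v_R=\frac1R\sum_{t=1}^T\sum_{j=0}^{k-1}v_{j,t}$.

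*Full-batch Lookahead* uses $\nabla F_S$ in place of the minibatch gradient. The two algorithms coincide when all examples have the same loss.

**Definition 1 (Critical Learning Rate).** Let $h^*(k,\alpha)$ be the supremum of the values of $\eta L$ for which the slow weights of full-batch Lookahead converge to a minimizer, from every initial point and for every convex $L$-smooth objective that has a minimizer.

These values form an interval, since an $L$-smooth function is $L'$-smooth for all $L'>L$. For odd $k$, the critical value on quadratics is
$$q(k,\alpha)=1+(2/\alpha-1)^{1/k}.$$

## 4 Learning Rate Analysis of Lookahead Algorithm

### 4.1 Full-Batch Case

We begin with an obstruction that does not depend on $\alpha$. The proof is in Section 5.2.

**Theorem 1 (Spurious Fixed Points).**

(a) There is a convex $L$-smooth objective on which full-batch Lookahead has a fixed point that is not a minimizer if and only if $\eta L\ge k/\lfloor k/2\rfloor$.

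(b) Let $k$ be odd and $\frac{2k}{k-1}<\eta L<q(k,\alpha)$. There are a convex $L$-smooth objective on $\mathbb R^k$ with minimum value zero and an open set of initial points from which $w_T$ and $\bar v_R$ both converge to points that are not minimizers.

The next theorem, proved in Section 5.4, is our main result.

**Theorem 2 (Critical Learning Rate of Lookahead).** If $k$ is even, then $h^*(k,\alpha)=2$. There is a universal constant $\varepsilon_0\in(0,2/3]$ such that, for odd $k\ge3$,
$$\min\big\{q(k,\alpha),\,1+A_k^{1/k}\big\}\;\le\;h^*(k,\alpha)\;\le\;\min\Big\{q(k,\alpha),\,\frac{2k}{k-1}\Big\},$$
where $A_3=8$, $A_5=5/3$, and $A_k=1+\varepsilon_0$ for $k\ge7$. In particular:

(a) $h^*(3,\alpha)=\min\{q(3,\alpha),3\}$ for all $\alpha$.

(b) $h^*(5,\alpha)=q(5,\alpha)$ for $\alpha\ge3/4$.

(c) $h^*(k,\alpha)=q(k,\alpha)$ for all odd $k\ge3$ and $\alpha\ge2/(2+\varepsilon_0)$.

(d) $\frac{\varepsilon_0(1-\alpha)}{2k}\le h^*(k,\alpha)-2\le\frac{6(1-\alpha)}k$ for all odd $k\ge3$ and all $\alpha$.

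**Remark 1 (Role of the hyperparameters).** Three inner steps allow up to 50% more learning rate than gradient descent, whereas two or four allow no more. For example, $h^*(3,0.5)\approx2.442$ and $h^*(5,0.8)\approx2.084$. The gain concerns the range of safe learning rates, and we do not claim faster convergence than tuned gradient descent.

**Remark 2 (Comparison with quadratic models).** Quadratics give the right answer in cases (b) and (c), but $q(k,\alpha)\to\infty$ as $\alpha\to0$. Since $(\frac{k+1}{k-1})^k\le8$, they give the wrong answer for every odd $k\ge3$ when $\alpha<2/9$. By Theorem 1(b), the failure can be silent: the slow weights settle down, but at the wrong point.

### 4.2 Minibatch Case

The gain survives gradient noise and carries over to the population risk. The proofs are in Section 5.5.

**Theorem 3 (Optimization Error and Excess Risk Beyond $2/L$).** There is a universal constant $b_0$ with the following property. Let $k\ge3$ be odd, $2\le\eta L\le q(k,\alpha)$ and $\alpha T\ge1$. Assume one of the following:

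(i) $(\eta L-1)^k\le1+\varepsilon_0$ and $b\ge2$;

(ii) $k=5$, $(\eta L-1)^5\le5/3$ and $b\ge b_0$;

(iii) $k=3$, $\eta L<3$ and $b\ge b_0/(3-\eta L)$.

Then
$$\mathbb E\big[F_S(\bar v_R)-F_S(w_S)\big]\lesssim\frac{LD^2}{\alpha R}+\frac{F(w^*)}b.\tag{4.1}$$
If also $Rb\le n/2$, then
$$\mathbb E[F(\bar v_R)]-F(w^*)\lesssim\frac{LD^2}{\alpha R}+\frac{F(w^*)}b.\tag{4.2}$$
The hidden constants are universal in (i) and (ii), and depend only on $\eta L$ in (iii).

**Corollary 4.** In case (i), take $b=\max\{2,\lceil\sqrt{\alpha nF(w^*)/(LD^2)}\rceil\}$ and $T=\lfloor n/(2kb)\rfloor$, and suppose $\alpha T\ge1$. Then
$$\mathbb E[F(\bar v_R)]-F(w^*)\lesssim\sqrt{\frac{LD^2F(w^*)}{\alpha n}}+\frac{LD^2}{\alpha n}.$$

**Remark 3 (Comparison with existing bounds).** For constant $\alpha$, Corollary 4 has the same dependence on $n$ and $F(w^*)$ as [4, Corollary 4], which takes $\eta\le1/(2L)$. It uses $R\asymp n/b$ steps, so the linear speedup is retained.

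**Remark 4 (Sharpness).** If $\alpha\ge2/(2+\varepsilon_0)$, case (i) covers the whole range $2\le\eta L\le q(k,\alpha)$. This range cannot be enlarged. When every loss is $\frac L2\|w\|^2$, we have $\bar v_R=(w_0-w_T)/(\alpha\eta LR)$. For $w_0\neq0$ this diverges if $k$ is odd and $\eta L>q(k,\alpha)$, or if $k$ is even and $\eta L>2$. Theorem 1(b) shows that the constant $3$ in case (iii) is also sharp.

## 5 Proof of Results in Section 4

We divide the losses by $L$, so that $L=1$, and write $h=\eta$ and $\beta=h-1$.

### 5.1 Basic Inequalities and Identities

For a convex $1$-smooth function $H$, define
$$g(x)=\nabla H(x),\qquad u(x)=x-g(x),$$
$$a(x)=H(x)-\tfrac12\|g(x)\|^2,\qquad c(x)=\langle g(x),x\rangle-H(x)-\tfrac12\|g(x)\|^2.$$
Then (3.1) reads
$$\langle g(y),u(x)\rangle\le a(x)+c(y),\quad\text{with equality if }x=y.\tag{5.1}$$
For a fixed point $y$ and a random point $x$, this gives $c(y)\ge\langle g(y),\mathbb Eu(x)\rangle-\mathbb Ea(x)$. Substituting the definition of $c(y)$ and completing the square, we get
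$$H(y)\le\mathbb Ea(x)+\tfrac12\|y-\mathbb Eu(x)\|^2.\tag{5.2}$$

Now let $v_0,\dots,v_k$ be arbitrary vectors. For $0\le i,j<k$ put
$$g_j=\frac{v_j-v_{j+1}}h,\quad u_j=v_j-g_j,\quad P_{ji}=\langle g_j,u_i\rangle,\quad G=\sum_jg_j,\quad\Gamma=\sum_j\|g_j\|^2.$$
We repeatedly use the relations
$$hu_j=\beta v_j+v_{j+1},\qquad v_{j+1}=u_j-\beta g_j,\qquad u_j-u_{j+1}=\beta g_j+g_{j+1}.$$
Summing $\|v_j\|^2-\|v_{j+1}\|^2=2hP_{jj}-(\beta^2-1)\|g_j\|^2$ gives
$$\sum_jP_{jj}=\tfrac12\langle G,v_0+v_k\rangle+\tfrac{\beta-1}2\Gamma.\tag{5.3}$$
Hence, for every $\alpha$,
$$\|v_0-\alpha hG\|^2=\|v_0\|^2-2\alpha h\sum_jP_{jj}+\alpha\big[(\beta^2-1)\Gamma-(1-\alpha)h^2\|G\|^2\big].\tag{5.4}$$

Parity enters through the next lemma. Let $k=2m+1$. For $i,j\in\{0,\dots,k-1\}$, write $j\to i$ if $i-j$ is congruent modulo $k$ to one of $2,4,\dots,k-1$. Every unordered pair is oriented exactly once, and every index has $m$ incoming and $m$ outgoing edges.

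**Lemma 5 (Odd Loop Identities).** Let $O=\sum_{i\text{ odd}}v_i$ and $\ell=\sum_{i\text{ even}}u_i-\beta\sum_{i\text{ odd}}u_i$, where $0\le i<k$. Then
$$\sum_{j\to i}P_{ji}=\langle G,O\rangle+\tfrac12\big(\Gamma-\|G\|^2\big),\tag{5.5}$$
$$\langle G,\ell\rangle=\sum_jP_{jj}-(\beta-1)\sum_{j\to i}P_{ji}.\tag{5.6}$$

*Proof.* The sum $\sum_{j\to i}\langle v_j,v_i\rangle$ contains every pair from $\{0,\dots,k-1\}$ once.

Put $l=j+1$. Then $j\to i$ holds exactly when $i-l$ is positive and odd, or $l-i$ is positive and even. So $\sum_{j\to i}\langle v_{j+1},v_i\rangle$ consists of every pair from $\{1,\dots,k-1\}$, the pairs $\{0,l\}$ with $l$ even, and the pairs $\{i,k\}$ with $i$ odd, each once.

Subtracting the two sums gives $\sum_{j\to i}\langle g_j,v_i\rangle=\langle G,O\rangle$. Since $\sum_{j\to i}\langle g_j,g_i\rangle=\frac12(\|G\|^2-\Gamma)$, we obtain (5.5).

By (5.3) and (5.5), the right side of (5.6) is the inner product of $G$ with
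$$\tfrac12(v_0+v_k)+\tfrac{\beta-1}2G-(\beta-1)O=\frac{\beta v_0+v_k}h-(\beta-1)O.$$
Substituting $hu_i=\beta v_i+v_{i+1}$ in the definition of $\ell$ shows that this vector is $\ell$. ∎

### 5.2 Proof of Theorem 1

A point $v_0$ is fixed by full-batch Lookahead exactly when $k$ gradient steps return to it, that is, when $G=0$.

**Even $k$.** For $h<2$, gradient descent strictly decreases the objective away from minimizers, so there is no spurious fixed point. For $h\ge2$, take $H(x)=\frac12\operatorname{dist}(x,[2-h,h-2])^2$ on the line. A gradient step exchanges $h$ and $-h$, and neither is a minimizer.

**Odd $k$, necessity.** Suppose $G=0$. Summing (5.1) over all edges gives $\sum_{j\to i}P_{ji}\le m\sum_jP_{jj}$. By (5.3) and (5.5), this says $\Gamma\le m(h-2)\Gamma$. If $v_0$ is not a minimizer, then $\Gamma>0$, and so $h\ge2+1/m=2k/(k-1)$.

**Odd $k$, sufficiency.** Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$ and $\mathbf 1$ their sum. With indices taken modulo $k$, set
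$$v_{2s}=2\sqrt k\sum_{r=1}^s\Big(e_r-\frac{\mathbf 1}k\Big),\qquad s=0,\dots,k-1.$$
Then $\|v_{j+2r}-v_j\|^2=4r(k-r)$ for all $j$ and $0\le r\le k$. So for $0\le l\le k$, the quantity $\Delta_l=\|v_{j+l}-v_j\|^2$ equals $l(2k-l)$ if $l$ is even and $k^2-l^2$ if $l$ is odd.

For $i=j+l$ with $1\le l<k$, polarization gives
$$h^2\langle g_j,u_j-u_i\rangle=\tfrac\beta2(\Delta_1+\Delta_l-\Delta_{l-1})+\tfrac12(\Delta_{l+1}-\Delta_1-\Delta_l),$$
and therefore
$$h^2\langle g_j,u_j-u_i\rangle=\begin{cases}l\,[\beta(k-1)-(k+1)],&l\text{ even},\\(k-l)\,[\beta(k+1)-(k-1)],&l\text{ odd}.\end{cases}\tag{5.7}$$
If $h\ge2k/(k-1)$, both expressions are nonnegative. Thus $u_j$ is the projection of $v_j$ onto $\mathcal K=\operatorname{conv}\{u_0,\dots,u_{k-1}\}$. The convex $1$-smooth function $\frac12\operatorname{dist}(\cdot,\mathcal K)^2$ has gradient $g_j\ne0$ at $v_j$, so gradient descent cycles through the $v_j$. This proves (a).

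**Part (b).** Now the expressions in (5.7) are positive. Let $\gamma$ be a small positive multiple of $u_0-u_1$, and let
$$H(x)=\min_{y\in\mathcal K}\big\{\langle\gamma,y\rangle+\tfrac12\|x-y\|^2\big\}-\min_{y\in\mathcal K}\langle\gamma,y\rangle.$$
This Moreau envelope is convex and $1$-smooth, with gradient $x-\operatorname{Proj}_{\mathcal K}(x-\gamma)$. Its minimizers are those of $\langle\gamma,\cdot\rangle$ on $\mathcal K$.

By the strict inequalities, $\nabla H(x)=x-u_j$ in a neighborhood of $v_j$. Near $v_0$, an outer iteration therefore multiplies $w-v_0$ by $1-\alpha(1+\beta^k)$. This factor lies in $(-1,1)$ because $h<q(k,\alpha)$. From a small ball around $v_0$ we get
$$w_T\to v_0,\qquad\bar v_R\to\frac1k\sum_jv_j=\frac1k\sum_ju_j.$$
The first limit has a nonzero gradient. The second is not a minimizer because $\langle\gamma,u_0\rangle>\langle\gamma,u_1\rangle$. ∎

### 5.3 Analysis of One Outer Iteration

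Throughout this subsection $k=2m+1\ge3$, $h\ge2$ and $A=\beta^k$. Fix $S$, move the origin to $w_S$, and let $H=F_S-F_S(w_S)$. Taking $y=0$ or $x=0$ in (5.1) shows that $a,c\ge0$.

We condition on $w_{t-1}$ and work with the mean trajectory. Let $v_j,g_j,u_j,a_j,c_j$ be the conditional expectations of $v_{j,t},g(v_{j,t}),u(v_{j,t}),a(v_{j,t}),c(v_{j,t})$. Then $v_{j+1}=v_j-hg_j$, so the identities of Section 5.1 apply. Applying (5.1) to two independent copies of the inner loop gives
$$Q_{ji}:=a_i+c_j-P_{ji}\ge0\qquad\text{for all }i,j.$$
Define
$$\Psi=\sum_j(a_j+c_j),\qquad X=\sum_jQ_{jj},$$
so that $\sum_jP_{jj}=\Psi-X$. The number $Q_{jj}$ is the trace of the covariance of $g(v_{j,t})$ and $u(v_{j,t})$. In particular $Q_{00}=0$, and $X=0$ in the full-batch case.

Finally, let $\zeta_{j,t}$ be the minibatch gradient minus $g(v_{j,t})$, and put
$$N=\sum_j\mathbb E\|\zeta_{j,t}\|^2,\qquad s_j=\mathbb E\|v_{j,t}-v_j\|^2.$$

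**Lemma 6 (Gradient Noise).** We have $s_k+2hX\le A^2h^2N$ and $N\le\big(\tfrac32\Psi+6kF_S(w_S)\big)/b$.

*Proof.* Expanding the update gives
$$s_{j+1}=s_j-2hQ_{jj}+(\beta^2-1)\operatorname{Var}\big(g(v_{j,t})\big)+h^2\mathbb E\|\zeta_{j,t}\|^2.$$
Since $g$ is $1$-Lipschitz, $\operatorname{Var}(g(v_{j,t}))\le s_j$, and hence $s_j\le\beta^{2j}h^2N$. Summing the display and using $(\beta^2-1)\sum_{j<k}\beta^{2j}=A^2-1$ proves the first bound.

Let $z$ be uniform on $S$. By cocoercivity, $\nabla f(x;z)-\nabla f(0;z)$ has second moment at most $\langle g(x),x\rangle$. Its mean is $g(x)$, so its variance is at most $\langle g(x),u(x)\rangle=a(x)+c(x)$. By self-bounding, the variance of $\nabla f(0;z)$ is at most $2F_S(w_S)$. The second bound follows from $\|y+y'\|^2\le\frac32\|y\|^2+3\|y'\|^2$. ∎

On the quadratic $\frac12\|w\|^2$, the rescaled gradients $p_j=g_j/(-\beta)^j$ are all equal. The next lemma bounds their deviation from this pattern, uniformly in $k$. Put
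$$\delta_j=\beta^2\|g_j\|^2-\|g_{j+1}\|^2,\qquad\delta=\sum_{j=0}^{k-2}\max\{\delta_j,0\},\qquad\mathcal E=\delta+\Psi+X.$$

**Lemma 7 (Rigidity).** If $A\le2$, then $\|p_j\|^2\le\|p_0\|^2+4X$ for all $j$, and
$$\delta/4-4X\le\|p_0\|^2-\|p_{k-1}\|^2\le\delta,\qquad\|p_0-p_{k-1}\|^2\lesssim\mathcal E.$$

*Proof.* We have
$$\delta_j=\tfrac{2\beta}h\langle g_j-g_{j+1},u_j-u_{j+1}\rangle+\tfrac{\beta-1}h\|u_j-u_{j+1}\|^2\ge-2(Q_{jj}+Q_{j+1,j+1}).$$
So the negative parts of the $\delta_j$ sum to at most $4X$. Moreover, $\|p_j\|^2-\|p_{j+1}\|^2=\beta^{-2j-2}\delta_j$, with $\beta^{-2j-2}\in[\frac14,1]$. This proves the claims about norms, and also gives
$$\big|\|p_j\|^2-\|p_l\|^2\big|\le\delta+4X\qquad\text{for all }j,l.\tag{5.8}$$

Next we find a row of $Q$ with a small sum. Subtracting $u_i$ from both sides of $u_{j+1}+g_{j+1}=u_j-\beta g_j$ and squaring gives
$$\|u_{j+1}-u_i\|^2+2\langle g_{j+1},u_{j+1}-u_i\rangle+2\beta\langle g_j,u_j-u_i\rangle=\|u_j-u_i\|^2+\delta_j.$$
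Also $\langle g_j,u_j-u_i\rangle=a_j-a_i+Q_{ji}-Q_{jj}\ge Q_{ji}-Q_{jj}-a_i$. Summing over $r\le j<s$, where $r<s\le k-1$, yields
$$\|u_s-u_i\|^2+2\sum_{j=r}^sQ_{ji}\le\|u_r-u_i\|^2+\delta+2hX+2hka_i.\tag{5.9}$$
The case $r=i$ implies, by symmetry, that $\|u_r-u_i\|^2\lesssim\mathcal E+k(a_r+a_i)$ for all $r,i$.

Choose $r\le m$ with $ka_r\le2\Psi$, and apply (5.9) with $s=k-1$. We obtain $\sum_{j=m}^{k-1}Q_{ji}\lesssim\mathcal E+ka_i$ for every $i$. Summing over $i$ and averaging over these $m+1$ rows, we find an index $j$ with $\sum_iQ_{ji}\lesssim\mathcal E$.

For this $j$, the identity $p_{i+1}-p_i=(u_i-u_{i+1})/(-\beta)^{i+1}$ gives
$$|\langle p_j,p_{i+1}-p_i\rangle|\le|P_{ji}-P_{j,i+1}|\le a_i+a_{i+1}+Q_{ji}+Q_{j,i+1}.$$
Hence $|\langle p_j,p_l-p_j\rangle|\lesssim\mathcal E$ for every $l$. With (5.8),
$$\|p_l-p_j\|^2=\|p_l\|^2-\|p_j\|^2-2\langle p_j,p_l-p_j\rangle\lesssim\mathcal E.$$
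Taking $l=0$ and $l=k-1$ completes the proof. ∎

We now take the largest slow step that does not diverge on quadratics, and combine distance and function value in a Lyapunov function:
$$\bar\alpha=\frac2{1+A},\qquad\bar w=v_0-\bar\alpha hG,\qquad V(w)=(1-\theta)\|w\|^2+2\theta H(w).$$

**Lemma 8 (Lyapunov Inequality).** In each of the following cases there is $\theta\in[0,1)$, depending only on $h$ and $k$, such that
$$V(\bar w)\le V(v_0)-\kappa\Psi+KX.$$

(i) $A\le1+\varepsilon_0$, with $\kappa=3.9$, $K=4.1$ and $\theta\le\frac12$. Here $\varepsilon_0$ is universal and small enough that $A^2h^2\le4.1$.

(ii) $k=5$ and $A\le5/3$, with $\kappa=3/8$, $K=5$ and $\theta\le0.76$.

(iii) $k=3$ and $h<3$, with $\kappa=\frac49(3-h)$ and $K=4$.

*Proof of (i).* Write $A=1+\varepsilon$ with $\varepsilon\le1$. Since $k$ is odd, $v_0=u_0+p_0$ and $v_k=u_{k-1}-Ap_{k-1}$. We have $\langle g_0,u_0-u_{k-1}\rangle\ge-a_{k-1}$, so Lemma 7 gives
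$$\langle p_0,hG\rangle\ge-\Psi+\|p_0\|^2+A\langle p_0,p_{k-1}\rangle\ge(1+A)\|p_0\|^2-O(\mathcal E).$$
Therefore
$$h^2\|G\|^2\ge2(1+A)\langle p_0,hG\rangle-(1+A)^2\|p_0\|^2\ge(1+A)^2\|p_0\|^2-O(\mathcal E).$$
Lemma 7 also gives $(\beta^2-1)\Gamma\le(A^2-1)(\|p_0\|^2+4X)$. Since $(1-\bar\alpha)(1+A)^2=A^2-1$, the terms in $\|p_0\|^2$ cancel in (5.4). As $1-\bar\alpha\le\varepsilon$, for a universal $C$ we obtain
$$\|\bar w\|^2\le\|v_0\|^2-2\bar\alpha h(\Psi-X)+C\varepsilon\mathcal E.\tag{5.10}$$

Next, apply (5.2) with $x$ equal to $v_{0,t}$ or $v_{k-1,t}$, with probabilities $1-\bar\alpha$ and $\bar\alpha$. Since $\bar\alpha A=2-\bar\alpha$, we have $\bar w-\mathbb Eu(x)=(1-\bar\alpha)p_0-(2-\bar\alpha)p_{k-1}$. Its squared norm is
$$\|p_0\|^2-(2-\bar\alpha)\big(\|p_0\|^2-\|p_{k-1}\|^2\big)+(1-\bar\alpha)(2-\bar\alpha)\|p_0-p_{k-1}\|^2.$$
Using $2H(v_0)=2a_0+\|p_0\|^2$ and Lemma 7, and enlarging $C$ if needed, we get
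$$2H(\bar w)\le2H(v_0)+2\Psi+8X-\delta/4+C\varepsilon\mathcal E.\tag{5.11}$$

For small $\varepsilon$, combine (5.10) and (5.11) with weights $1-\theta$ and $\theta=4C\varepsilon$. The terms in $\delta$ cancel. Since $\bar\alpha h=2+O(\varepsilon)$, what remains is
$$V(\bar w)\le V(v_0)-(4-O(\varepsilon))\Psi+(4+O(\varepsilon))X.$$
All constants are universal, which proves (i).

*Proof of (ii) and (iii).* Let $\sigma=(1+A)/h=2/(\bar\alpha h)\ge1$ and
$$\ell_0=\frac{Av_0+v_k}h=\sum_{i<k}(-\beta)^{k-1-i}u_i.$$
For every $y$,
$$\|v_0-y\|^2-\|\bar w-y\|^2=\tfrac4{\sigma^2}\langle G,\ell_0-\sigma y\rangle.\tag{5.12}$$
Let $\bar u=(1-\lambda)u_0+\lambda u_2$ with $\lambda\in[0,1]$. Inequality (5.2) gives
$$2H(\bar w)\le2(1-\lambda)a_0+2\lambda a_2+\|\bar w-\bar u\|^2.$$
Expanding $v_0-\bar u=g_0+\lambda(u_0-u_2)$ gives
$$2(1-\lambda)a_0+2\lambda a_2+\|v_0-\bar u\|^2=2H(v_0)+2\lambda Q_{02}+\lambda^2\|u_0-u_2\|^2.$$
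Applying (5.12) with $y=0$ and with $y=\bar u$, we conclude that
$$\tfrac{\sigma^2}4\big(V(v_0)-V(\bar w)\big)\ge\langle G,\ell_0-\theta\sigma\bar u\rangle-\tfrac{\theta\sigma^2\lambda}4\big(2Q_{02}+\lambda\|u_0-u_2\|^2\big).\tag{5.13}$$
Furthermore, (5.6) and $Q_{ji}\ge0$ imply
$$\langle G,\ell\rangle\ge\big(1-m(\beta-1)\big)\Psi-X.\tag{5.14}$$

For $k=3$, take $\lambda=0$ and $\theta\sigma=\beta^2-1$. Here $\sigma=\beta^2-\beta+1<3$, and $\theta<1$ because $\beta<2$. We have $\ell_0-\theta\sigma\bar u=\ell$, so (5.13) and (5.14) prove (iii).

For $k=5$, we have $\beta\le1.11$ and $\sigma\le4/3$. Take $\lambda=1/(\beta^2+2)$ and $\theta\sigma=(\beta^2-1)(\beta^2+2)$. Then $\theta\le0.76$ and
$$\ell_0-\theta\sigma\bar u=\ell-\beta(\beta^2-1)u_1.$$
Since $u_0-u_2=\beta g_0+hg_1+g_2$ and $\langle g_j,u_0-u_2\rangle\le a_0+Q_{j2}$,
$$\|u_0-u_2\|^2\le2ha_0+\beta Q_{02}+hQ_{12}+Q_{22}.$$
The term subtracted in (5.13) is therefore at most
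$$(\beta^2-1)\big(\tfrac23Q_{02}+\tfrac19\|u_0-u_2\|^2\big)\le(\beta^2-1)\big(Q_{02}+Q_{12}+Q_{22}+\tfrac12a_0\big).$$
Both $\langle\beta g_0+g_1,u_1-u_2\rangle$ and $\langle\beta g_1+g_2,u_0-u_1\rangle$ equal $\langle u_0-u_1,u_1-u_2\rangle$. Adding their difference to $-\beta\langle G,u_1\rangle$ gives
$$\begin{aligned}-\beta\langle G,u_1\rangle&=P_{11}-\beta P_{02}-P_{12}-\beta P_{10}-P_{20}-(\beta-1)P_{21}-\beta P_{31}-\beta P_{41}\\&\ge-\beta\sum_jc_j-h(a_0+a_2)-(3\beta-2)a_1-Q_{11}+Q_{02}+Q_{12}\\&\ge-h\Psi-Q_{11}+Q_{02}+Q_{12}.\end{aligned}$$
Together with (5.14), these estimates bound the right side of (5.13) from below by
$$\big[3-2\beta-(\beta^2-1)(\beta+\tfrac32)\big]\Psi-\beta^2X\ge\tfrac16\Psi-\tfrac54X.$$
Since $1\le\sigma\le4/3$, this proves (ii). ∎

### 5.4 Proof of Theorem 2

**Upper bounds.** On $\frac12\|w\|^2$, an outer iteration multiplies $w$ by $1-\alpha+\alpha(1-h)^k$. This factor is at least $1$ if $k$ is even and $h\ge2$. It is at most $-1$ if $k$ is odd and $h\ge q(k,\alpha)$. Theorem 1(a) gives the bound $2k/(k-1)$.

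**Lower bounds.** Let $k$ be odd, $h\ge2$ and $A<\min\{2/\alpha-1,A_k\}$. Then $\alpha<\bar\alpha$, and Lemma 8 with $X=0$ gives $V(\bar w)\le V(w_{t-1})$. The function $V$ is $2(1-\theta)$-strongly convex, and $w_t$ lies on the segment from $w_{t-1}$ to $\bar w$. Hence
$$V(w_t)\le V(w_{t-1})-(1-\theta)\alpha(\bar\alpha-\alpha)h^2\|G\|^2.$$
So the slow weights are bounded, $G\to0$, and every cluster point is a fixed point.

Since $A_k\le(\frac{k+1}{k-1})^k$, we have $h<2k/(k-1)$. By Theorem 1(a), every cluster point is a minimizer. Choose such a point as $w_S$. Then $V(w_t)$ is nonincreasing and tends to zero along a subsequence, so the whole sequence converges.

For even $k$ and $h<2$, identity (5.4) gives $\|w_t\|^2\le\|w_{t-1}\|^2-\alpha h(2-h)\Gamma$, and the same argument applies.

**Consequences.** Parts (a)–(c) follow by comparing the two bounds. The lower bound in (d) follows from $\min\{2/\alpha-1,A_k\}\ge1+\varepsilon_0(1-\alpha)$ and $(1+x)^{1/k}\ge1+x/(2k)$ on $[0,1]$. For the upper bound, use $q(k,\alpha)-2\le4(1-\alpha)/k$ when $\alpha\ge\frac12$, and $2/(k-1)\le6(1-\alpha)/k$ otherwise. ∎

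### 5.5 Proof of Theorem 3 and Corollary 4

**One outer iteration.** Keep the notation of Section 5.3. The random point $Y=(1-\bar\alpha)w_{t-1}+\bar\alpha v_{k,t}$ has conditional mean $\bar w$. Since $V$ is $2$-smooth, $\mathbb EV(Y)\le V(\bar w)+s_k$. Lemmas 6 and 8 give
$$\mathbb EV(Y)\le V(w_{t-1})-\kappa\Psi+\frac{KA^2h^2}{4b}\Big(\tfrac32\Psi+6kF_S(w_S)\Big).$$
In case (i), $b\ge2$ gives $3KA^2h^2/(8b)<3.2$, whereas $\kappa=3.9$. In cases (ii) and (iii), this coefficient is at most $\kappa/2$ if $b_0$ is large enough. So the total coefficient of $\Psi$ is at most $-\kappa/6$ in every case.

The condition $h\le q(k,\alpha)$ means $\alpha\le\bar\alpha$, and we have $2/9\le\bar\alpha\le1$. Convexity of $V$ therefore yields
$$\mathbb E[V(w_t)\mid w_{t-1}]\le V(w_{t-1})-\frac{\alpha\kappa}6\Psi_t+O\Big(\frac{\alpha kF_S(w_S)}b\Big).$$
Here and below, the subscript $t$ on $\Psi$ and $N$ indicates the outer iteration.

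Let $W=\|w_0\|^2+\alpha RF_S(w_S)/b$. We sum over $t$ and use $(1-\theta)\|w\|^2\le V(w)\le\|w\|^2$ together with Lemma 6. Conditionally on $S$, this gives
$$\max_{t\le T}\mathbb E\|w_t\|^2+\alpha\sum_{t=1}^T\mathbb E[\Psi_t+N_t]\lesssim W.\tag{5.15}$$

**Optimization error.** Let $\bar a$ and $\bar g$ be the averages of $a(v_{j,t})$ and $g(v_{j,t})$ over the $R$ inner steps. Applying (5.2) to the uniform distribution on these points gives $H(\bar v_R)\le\bar a+\frac12\|\bar g\|^2$. By (5.15), $\mathbb E\bar a\lesssim W/(\alpha R)$. The updates telescope to
$$R\bar g=\frac{w_0-w_T}{\alpha h}-\sum_{j,t}\zeta_{j,t},$$
and the $\zeta_{j,t}$ are martingale differences. Thus
$$\mathbb E\|\bar g\|^2\lesssim\frac W{(\alpha R)^2}+\frac W{\alpha R^2}\lesssim\frac W{\alpha R}.$$
Taking the expectation over $S$ and using $\mathbb EF_S(w_S)\le F(w^*)$ proves (4.1).

**Distance to the minimizer.** Since $\langle g(x),u(x)\rangle\ge0$, we have $\|x-hg(x)\|\le\beta\|x\|$. It follows that $\mathbb E\|v_{j,t}\|^2\le A^2\,\mathbb E[\|w_{t-1}\|^2+h^2N_t]$. By (5.15) and $\alpha T\ge1$, we get $\mathbb E\|\bar v_R\|^2\lesssim W$. Returning to the original coordinates and averaging over $S$,
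$$\mathbb E\|\bar v_R-w^*\|^2\lesssim D^2+\alpha RF(w^*)/b.\tag{5.16}$$

**Excess risk.** By convexity, the quantities
$$B_i=f(\bar v_R;z_i)-f(w^*;z_i)-\langle\nabla f(w^*;z_i),\bar v_R-w^*\rangle$$
are nonnegative. Condition on the drawn indices, which are independent of $S$. Since $Rb\le n/2$, at least $n/2$ indices are never drawn. For each such $i$, the example $z_i$ is independent of $\bar v_R$. As $\nabla F(w^*)=0$, the conditional expectation of $B_i$ equals that of $F(\bar v_R)-F(w^*)$. Therefore
$$\begin{aligned}\tfrac12\mathbb E[F(\bar v_R)-F(w^*)]&\le\mathbb E\Big[\frac1n\sum_{i=1}^nB_i\Big]\\&\le\mathbb E[F_S(\bar v_R)-F_S(w_S)]+\frac{\alpha R}2\mathbb E\|\nabla F_S(w^*)\|^2+\frac{\mathbb E\|\bar v_R-w^*\|^2}{2\alpha R}.\end{aligned}$$
Independence and self-bounding give $\mathbb E\|\nabla F_S(w^*)\|^2\le2F(w^*)/n$. So the middle term is at most $F(w^*)/(2b)$. Combining this with (4.1) and (5.16) proves (4.2).

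For Corollary 4, the choice of $T$ gives $n/(4b)\le R\le n/(2b)$. Substituting this and the value of $b$ into (4.2) gives the stated bound. ∎

## 6 Conclusion

The slow step of Lookahead enlarges the range of safe learning rates exactly when the inner loop has odd length. The gain in $\eta L$ has order $(1-\alpha)/k$, and odd cycles of gradient descent cap it at $2/(k-1)$ however small $\alpha$ is. Optimistic excess risk bounds continue to hold beyond $2/L$, although the gradient step is no longer nonexpansive.

Our analysis has limitations. The constant $\varepsilon_0$ produced by the proof is small, so for $k\ge7$ the exact critical rate is established only for $\alpha$ close to one. Outside cases (a)–(c) of Theorem 2 we have the correct order but not the exact value. For instance, at $k=5$ and $\alpha=1/2$ we only show $2.107<h^*<2.246$. Theorem 3 does not cover batch size one, and its population bound allows at most $n/2$ draws. It would be particularly interesting to decide whether the upper bound in Theorem 2 is attained for every odd $k$.
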